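\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{Span}

\title{nlTGCR near saddle points: slow convergence and stagnation
despite a symmetric Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nonsingular symmetric linear system, definite or not, nlTGCR($m$) terminates
from almost every starting point. We show how much of this is lost near a root of a
smooth nonlinear system with a symmetric indefinite Jacobian, when the method is run
in exact arithmetic with unit steps and no restarts. Suppose first that $m=1$, that
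the Jacobian at the root is a Householder reflection of order $n\ge3$ (so its
condition number is one), and that the second derivative there lies outside a null
set. Then the method converges from a fraction of nearby starting points that tends
to one, and we determine the limiting distribution of its convergence factor.
However, for every $N\ge1$, a limiting fraction of at least $c/\sqrt N$ of the runs
retain a factor $1-1/N$ of the residual at every step after the third. Moreover, open
sets of starting points arbitrarily close to the root lead to limits that are not
solutions. For a suitably chosen smooth map, this last phenomenon occurs for every $m$
and every nonsingular symmetric indefinite Jacobian of order $n\ge m+2$.
\end{abstract}

\noindent\textbf{Key words.} Nonlinear acceleration, conjugate residual method,
truncated GCR, symmetric indefinite systems, stagnation, lower bounds

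\smallskip
\noindent\textbf{MSC codes.} 65H10, 65F10, 65B99, 37N30

\section{Introduction}

Many problems in scientific computing take the form
\begin{equation}\label{eq:prob}
\text{find } x\in\RR^n \text{ with } f(x)=0,\qquad f=\nabla\phi ,
\end{equation}
so that the Jacobian $J(x)$ of $f$ is symmetric. For a Lagrangian, a minimax problem
or a transition state, it is indefinite at the solution. If $f$ is linear,
indefiniteness is a mild obstacle. The Conjugate Residual (CR) method still minimizes
the residual over a Krylov subspace with a short recurrence. It fails only if it meets
a residual with $\ip{r}{Jr}=0$, and remedies for this exceptional event have long been
known \cite{Lu,PS}.

He, Tang, Zhao, Saad and Xi \cite{He} extended the truncated Generalized Conjugate
Residual method \cite{EES} to nonlinear equations; see also the survey \cite{Sa}.
Their algorithm, nlTGCR($m$), was designed so that a symmetric Jacobian would make the
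window size $m=1$ sufficient. They prove linear convergence under four assumptions,
and they point out that convexity is not among them \cite[Section 4.4]{He}. The
assumptions concern the run itself. In particular, the fourth asks that every step
reduce the linearized residual by a fixed factor. Werner, Wan and Mi\k{e}dlar
\cite{WWM} later treated a larger family of methods without an exact line search,
again under assumptions on the quality of the linear model. It is natural to hope that
symmetry makes such assumptions unnecessary near a nondegenerate root. This raises
three questions. Does the method converge from most nearby starting points? Does its
speed depend only on the conditioning of the Jacobian? Does it converge from almost
every nearby starting point, as it does in the linear case?

The closest earlier work concerns definite problems. Crowder and Wolfe \cite{CW} and
Powell \cite{Po} showed that conjugate gradients, applied to a convex quadratic with a
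wrong first direction, usually converge only linearly. We owe to them the idea of
studying an unrestarted nonlinear method through such a wrongly started linear
recurrence. In their setting the rate is never worse than that of steepest descent.
The recent worst-case rates for nonlinear conjugate gradients and subspace methods in
\cite{DG,KDG} are also governed by the condition number. Quartz, Liu and De Sterck
\cite{QLD} constructed divergent runs of Anderson acceleration, and Embree \cite{Em}
exhibited stagnation of restarted GMRES on nonsymmetric matrices. The propagation of
errors through truncated Gram--Schmidt recurrences is discussed in \cite{Ta}. None of
these results settles the three questions.

The contribution of this paper is to answer them for nlTGCR(1) at a perfectly
conditioned saddle point, where the Jacobian is a Householder reflection of order
$n\ge3$ and linear CR needs two steps. For almost every second derivative of $f$ at
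the root, the first answer is yes and the other two are no
(Theorems~\ref{thm:slow} and~\ref{thm:stall}). The cause of the slow convergence is a
conserved quantity. Its value is set by the nonlinearity during the first three steps,
and it fixes the speed of all later ones. The negative answer to the third question
extends, for a suitable $f$, to every window size $m$ and every nonsingular symmetric
indefinite Jacobian of order at least $m+2$ (Theorem~\ref{thm:allm}). All statements
concern the nonlinear update version of the algorithm, in exact arithmetic, with exact
Jacobian--vector products, unit steps and no restarts.

\section{Background: nlTGCR and conjugate residuals}

\paragraph{Notation}
The map $f$ is $C^\infty$ near $0$, its Jacobian is symmetric, $f(0)=0$, and $A=J(0)$
is nonsingular. We write
\[
f(x)=Ax+g(x),\qquad g(x)=T(x,x)+O(\|x\|^3),
\]
where $T[x,y,z]=\ip{T(x,y)}{z}$ is a symmetric trilinear form. Residuals are
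$r_j=-f(x_j)$, and vector norms are Euclidean unless stated otherwise.

\subsection{The algorithm}
Step $j\ge0$ of nlTGCR($m$) \cite[Section 3.2]{He} computes
\begin{equation}\label{eq:alg}
\begin{gathered}
b_jv_j=J(x_j)r_j-\sum_{i=j-m}^{j-1}\beta_{ij}v_i,\qquad
b_jp_j=r_j-\sum_{i=j-m}^{j-1}\beta_{ij}p_i,\\
x_{j+1}=x_j+\sum_{i=j-m+1}^{j}\ip{r_j}{v_i}\,p_i .
\end{gathered}
\end{equation}
Here $\beta_{ij}=\ip{J(x_j)r_j}{v_i}$, terms with negative indices are omitted, and
$b_j$ makes $v_j$ a unit vector. The method \emph{breaks down} if $b_j=0$. Any $m+1$
consecutive $v_i$ are orthonormal. Changing the sign of a pair $(p_j,v_j)$ does not
affect the iterates, so we choose these signs freely. Replacing $f$ by $f(\eps x)/\eps$
and $x_0$ by $x_0/\eps$ divides all iterates by $\eps$.

For $m=1$ put $y_j=\ip{r_j}{v_j}$, $\beta_j=\beta_{j-1,j}$ and $w_j=Ap_j-v_j$. Then
\eqref{eq:alg} gives
\begin{align}
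b_jw_j&=(A-J(x_j))r_j-\beta_jw_{j-1},\label{eq:w}\\
r_{j+1}&=r_j-y_j(v_j+w_j)-g(x_{j+1})+g(x_j).\label{eq:r}
\end{align}

\subsection{The issue of indefiniteness}
If $g=0$, nlTGCR($m$) is CR for every $m\ge1$. It finds the solution in at most $n$
steps unless one of the Hankel determinants $\det[\ip{r_0}{A^{i+l+1}r_0}]_{i,l\ge0}$,
of order at most the number of distinct eigenvalues, vanishes. These are nonzero
polynomials in $r_0$, so almost every run terminates.

If $g\neq0$, the step that would have terminated leaves a small residual whose
direction is determined by $g$. The method then continues with a stored direction that
CR would not have chosen. If $r\perp v$ and the linear model is exact, the next step
removes from $r$ a component of length $|\ip{r}{Ar}/b|$, where $|b|\le\|Ar\|$. For
definite $A$ this guarantees a fixed gain. For indefinite $A$ one step can be
arbitrarily poor, and the question is whether the method recovers from it.

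\section{nlTGCR(1) near a saddle point}\label{sec:saddle}

From here through Section~\ref{sec:stall} we take
\begin{equation}\label{eq:A}
A=I-2ee^T,\qquad \|e\|=1,\qquad n\ge3,
\end{equation}
and $m=1$. The only exception is Section~\ref{sec:stat}, which is general.

\subsection{The linear case: a conserved quantity}\label{sec:lin}
Let $f(x)=Ax$, and suppose that the stored pair is $(Av,v)$ for an arbitrary unit vector
$v\perp r$. Write $r=a\hat r$ with $\|\hat r\|=1$, and choose a unit vector
$u\perp\hat r,v$ such that
\[
e=\xi\hat r+\eta v+\zeta u .
\]
We call the configuration \emph{regular} if $\xi\eta\zeta\neq0$. In that case we choose
the sign of $a$ so that $\xi>0$, and we define
\begin{equation}\label{eq:k}
k=\frac{\ip{\hat r}{A\hat r}}{2\xi\eta\zeta}=\frac{1-2\xi^2}{2\xi\eta\zeta},
\qquad t=k\eta,\qquad c=(1+t^2)^{-1/2}.
\end{equation}
Only the sign of $k$ depends on the signs chosen for $v$ and $u$.

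\begin{proposition}\label{prop:cons}
One step from a regular configuration gives
\begin{equation}\label{eq:step}
\begin{gathered}
a'=ca,\qquad \hat r'=c(\hat r+tu),\qquad v'=c(u-t\hat r),\qquad u'=-v,\\
\xi'=c(\xi+t\zeta),\qquad \eta'=c(\zeta-t\xi),\qquad \zeta'=-\eta .
\end{gathered}
\end{equation}
Moreover $\xi'>0$ and $1-2\xi'^2=2k\xi'\eta'\zeta'$, so that $k$ is conserved.
\end{proposition}

\begin{proof}
By \eqref{eq:k},
\begin{equation}\label{eq:Ar}
A\hat r=\hat r-2\xi e=-2\xi\eta\,v-2\xi\zeta\,(u-t\hat r).
\end{equation}
This gives $v'$, with $\beta=-2\xi\eta a$ and $b=-2\xi\zeta a/c$. Hence $y=-act$ and
$r'=r-yv'=ac^2(\hat r+tu)$, which proves \eqref{eq:step}. Put $G=\xi(\xi+k\eta\zeta)$,
so that the definition of $k$ reads $G=\frac12$. Since $\xi'=cG/\xi$ and
$\xi'+k\eta'\zeta'=\xi'-t\eta'=\xi/c$, we have $\xi'>0$ and $G'=G$.
\end{proof}

In particular, every step multiplies $\|r\|$ by at least $(1+k^2)^{-1/2}$. A run with
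small $k$ never recovers.

To follow the run, write $(\eta,\zeta)=\sqrt{1-\xi^2}\,(\cos\psi,\sin\psi)$. The
equation $G=\frac12$ becomes
\begin{equation}\label{eq:curve}
\frac1\xi-\frac{\xi}{1-\xi^2}=k\sin2\psi .
\end{equation}
The left side is a decreasing analytic diffeomorphism of $(0,1)$ onto $\RR$. So
$\xi,\eta,\zeta$ are analytic functions of $(k,\psi)$, and for each real $k$ they trace
a closed curve $C_k$ on the unit sphere. The formulas \eqref{eq:step} define an
analytic map $\psi\mapsto\Phi_k(\psi)$ of $C_k$ into itself. This map is defined even
at the four angles with $\sin2\psi=0$, which are the nonregular configurations. The
algorithm itself breaks down when $\zeta=0$.

Let $\pi_k$ be the probability measure on $C_k$ proportional to
$\xi(1-\xi^2)(1-\xi^2+2\xi^4)^{-1}d\psi$, and set
\begin{equation}\label{eq:rho}
\rho(k)=\exp\Bigl(-\frac12\int\log(1+k^2\eta^2)\,d\pi_k\Bigr).
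\end{equation}

\begin{proposition}\label{prop:rot}
In the coordinate $\vartheta=2\pi\,\pi_k([0,\psi])$, the map $\Phi_k$ is a rotation by
an angle $\Omega(k)$. The function $\Omega$ is analytic on $\RR$ and is not constant.
The function $\rho$ is even, $0<\rho(k)<1$ for $k\ne0$, and $\log\rho(k)\sim-k^2/8$ as
$k\to0$.
\end{proposition}

\begin{proof}
We use the standard argument for an area-preserving map with a first integral
\cite{Ve}. Fix $k$ and regard the second line of \eqref{eq:step} as a map of the whole
unit sphere. It turns each circle $\eta=\mathrm{const}$ through an angle that depends
only on $\eta$, and then applies a signed permutation of the coordinates. So it is an
area-preserving diffeomorphism, and the computation above shows that it preserves $G$.
The area element is $d\xi\,d\psi$, and on $C_k$
\[
\frac{\partial G}{\partial\xi}=\frac{1-\xi^2+2\xi^4}{2\xi(1-\xi^2)}>0 .
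\]
Therefore $\Phi_k$ is a diffeomorphism of $C_k$ that preserves
$d\psi/\partial_\xi G$, and hence $\pi_k$. For small $k$, \eqref{eq:step} gives
\begin{equation}\label{eq:smallk}
\Phi_k(\psi)=\psi-\frac\pi2-\frac{k}{\sqrt2}\cos^2\psi+O(k^2).
\end{equation}
By continuity in $k$, every $\Phi_k$ preserves orientation, so it is a rotation in
$\vartheta$. The coordinate $\vartheta$ is analytic in $(k,\psi)$ and equals $\psi$ at
$k=0$. Differentiate $\vartheta(k,\Phi_k(\psi))-\vartheta(k,\psi)=\Omega(k)$ at $k=0$
and average over $\psi$. This gives $\Omega'(0)=-1/\sqrt8$.

The substitution $(k,\psi)\mapsto(-k,-\psi)$ shows that $\rho$ is even, and
$0<\rho(k)<1$ for $k\neq0$ is clear. At $k=0$ the measure is uniform and
$\eta^2=\frac12\cos^2\psi$ has mean $\frac14$, which gives the asymptotic formula.
\end{proof}

\subsection{The nonlinear case: the first three steps}\label{sec:first}
We now find the value of $k$ that the nonlinearity selects. Let
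\[
x_0=-\eps Ad,\qquad \|d\|=1,
\]
where $\eps$ is small and may have either sign. Put $q=\ip{d}{Ad}$ and
$s=\sqrt{1-q^2}$, and assume $|q|<1$. The vectors
\[
\bar v_0=Ad,\qquad \bar v_1=(d-qAd)/s
\]
form an orthonormal basis of the invariant plane $\Span\{d,e\}$. Let $\Pi$ be the
orthogonal projector onto its complement. With $T_0=T(Ad,Ad)$, $T_1=T(Ad,d)$ and
$T_2=T(d,d)$, define $\omega=T_0-2qT_1+T_2$ and $h=h_0\bar v_0+h_1\bar v_1+h_\perp$,
where
\begin{equation}\label{eq:h}
h_0=-\ip{\omega+T_2}{\bar v_0},\qquad
h_1=-\ip{\omega+s^2T_2}{\bar v_1},\qquad
h_\perp=\Pi(T_0+2T_1-qT_2).
\end{equation}

\begin{proposition}\label{prop:first}
If $0<|q|<1$, then
\[
v_1=\bar v_1+O(\eps),\qquad w_1=2\eps\omega/s+O(\eps^2),\qquad r_2=\eps^2h+O(\eps^3),
\]
and $v_1$, $w_1/\eps$, $r_2/\eps^2$ are smooth in $(d,\eps)$ near $\eps=0$. For each
$d$ with $|q|<1$, the linear map $T\mapsto(h,\omega)\in\RR^{2n}$ is onto.
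\end{proposition}

\begin{proof}
Rescale, so that $f=Ax+\eps T(x,x)+O(\eps^2)$ is smooth in $(x,\eps)$ and $x_0=-Ad$. At
$\eps=0$ the run is
\begin{gather*}
r_0=d,\quad v_0=\bar v_0,\quad b_0=1,\quad y_0=q,\quad x_1=qd-Ad,\\
r_1=s\bar v_1,\quad \beta_1=s^2,\quad v_1=\bar v_1,\quad b_1=-qs,\quad y_1=s,\quad
x_2=0 .
\end{gather*}
There is no breakdown, and $w_1=r_2=0$ at $\eps=0$. This proves the smoothness.

The next identities hold up to $O(\eps^2)$. Equation \eqref{eq:w} gives $w_0=2\eps T_1$
and
\[
b_1w_1=-2\eps T(x_1,r_1)-2\eps s^2T_1=-2\eps q\omega .
\]
Also $g(x_0)=\eps T_0$, $g(x_1)=\eps(\omega-s^2T_2)$ and $g(x_2)=0$. So \eqref{eq:r}
gives
\[
r_1=r_0-y_0v_0-\eps q^2T_2,\qquad r_2=r_1-y_1v_1-\eps(\omega+s^2T_2).
\]
Inner products with the orthonormal vectors $v_0,v_1$ yield $h_0$ and $h_1$. Next,
$\Pi A=\Pi$ and $\Pi x_0=0$. Up to changes of order $\eps$ in the scalar coefficients,
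$x_1=x_0+qr_0$ and $x_2=x_1-(r_1-s^2r_0)/q$. Hence
\begin{gather*}
\Pi r_0=-\Pi g(x_0),\qquad \Pi r_1=\Pi\bigl(qg(x_0)-g(x_1)\bigr),\\
\Pi r_2=-\Pi x_2=\Pi\Bigl(g(x_0)-\frac{g(x_1)-g(x_0)}{q}\Bigr)=\eps h_\perp .
\end{gather*}

For the last claim, the vectors $\Pi T_0,\Pi T_1,\Pi T_2$ and the restriction of $T$ to
the plane can be chosen independently. The combinations $\Pi\omega$ and $h_\perp$ are
independent because $q\ne-1$. The restriction has four parameters and determines the
four components of $h$ and $\omega$ in the plane. If those components vanish, then
\eqref{eq:h} gives $T[d,d,d]=T[d,d,Ad]=0$, and $\ip{\omega}{d}=\ip{\omega}{Ad}=0$ shows
that the other two parameters vanish. So this $4\times4$ system is nonsingular.
\end{proof}

Put $\mu=\ip{h}{d}=qh_0+sh_1$. The part of $Ah$ orthogonal to $\bar v_1$ is
$\mu\bar v_0+h_\perp$. If its norm $\bar b$ is nonzero, define
\begin{equation}\label{eq:h3}
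\bar v_2=\frac{\mu\bar v_0+h_\perp}{\bar b},\qquad
h'=(I-\bar v_2\bar v_2^T)h=h_1\bar v_1+(h_0-\mu)(I-\bar v_2\bar v_2^T)\bar v_0 .
\end{equation}
For $q\ne0$, one more use of \eqref{eq:w} and \eqref{eq:r} gives the smooth expansions
\begin{equation}\label{eq:third}
v_2=\bar v_2+O(\eps),\qquad
w_2=-\eps\,\frac{2\ip{Ah}{\bar v_1}}{s\bar b}\,\omega+O(\eps^2),\qquad
r_3=\eps^2h'+O(\eps^3).
\end{equation}
Thus after three steps the method is close to the linear recurrence of
Section~\ref{sec:lin}, started from $r=\eps^2h'$ and $v=\bar v_2$. When $h'\neq0$ we
regard $\xi,\eta,\zeta,u$ for this configuration as functions of $d$, and we put
\begin{equation}\label{eq:kd}
R(d)=\frac{\ip{h'}{Ah'}}{\|h'\|^2},\qquad k(d)=\frac{R(d)}{2\xi\eta\zeta}.
\end{equation}
Note that $k(d)$ does not change when $T$ is multiplied by a positive constant. A weak
nonlinearity selects the same $k$ as a strong one.

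\section{Theoretical results}

\subsection{A generic condition}
We need one direction at which $k$ has a nondegenerate zero.

\medskip\noindent\textbf{Assumption 1:} There is a unit vector $d_*$ with $0<|q|<1$ at
which $\bar b\ne0$, $h'\neq0$ and
\[
R=0,\qquad \nabla R\ne0,\qquad \eta\zeta\ne0,\qquad
\ip{\zeta^3u-\eta^3\bar v_2}{\omega}\ne0 ,
\]
where the gradient is taken on the unit sphere.

\begin{proposition}\label{prop:generic}
Assumption 1 holds for Lebesgue almost every symmetric trilinear form $T$.
\end{proposition}

\begin{proof}
Let $D=\{d:\|d\|=1,\ 0<\ip ed<1\}$. This manifold is connected, and $q=1-2\ip ed^2$
ranges over $(-1,1)$ on it. The definitions \eqref{eq:h}, \eqref{eq:h3} and
\eqref{eq:kd} also make sense at $q=0$.

First treat $(d,h,\omega)\in D\times\RR^{2n}$ as free variables. Let $E$ be the closed
semialgebraic set where $\bar b=0$, or $h'=0$, or both $R$ and
$q\eta\zeta\ip{\zeta^3u-\eta^3\bar v_2}{\omega}$ vanish. We claim that $E$ has
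codimension at least two, and that $\nabla_hR\neq0$ at the zeros of $R$ outside $E$.

The condition $\bar b=0$ means $\mu=0$ and $h_\perp=0$. By \eqref{eq:h3}, $h'=0$
requires $h_1=0$ and one of $h_\perp=0$, $h_0=0$. These sets have codimension at least
two, and we now work outside them. If $h_\perp=0$, then $h'$ is parallel to $\bar v_1$.
If $\mu=0$, then $h'$ lies in $\Span\{d,e\}$ and is orthogonal to $d$. The trace of $A$
on this plane is zero, so
\begin{equation}\label{eq:Rq}
R=-q\qquad\text{if } h_\perp=0\text{ or }\mu=0 .
\end{equation}
The zeros of $R$ of this kind therefore have codimension at least two.

Now fix $d$, $\mu\neq0$ and $h_\perp\neq0$, and let $h_0$ vary, with
$h_1=(\mu-qh_0)/s$. Then $\bar v_2$ is fixed and $\eta^2=(1-q)\mu^2/(2\bar b^2)\ne0$. By
\eqref{eq:h3}, $h'$ moves along a line that misses the origin, in a plane $P$ with
$e\in P\oplus\Span\{\bar v_2\}$. So $R=1-2\xi^2$ vanishes for at most two values of
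$h_0$. At such a value $\zeta^2=\frac12-\eta^2$, and the derivative of $R$ with respect
to the polar angle of $h'$ in $P$ is $\pm4\xi\zeta$. The remaining conditions $q=0$,
$\zeta=0$ and $\ip{\zeta^3u-\eta^3\bar v_2}{\omega}=0$ each impose one more nontrivial
equation, on $d$, on $(\mu,h_\perp)$ and on $\omega$ respectively. This proves the
claim.

By Proposition~\ref{prop:first}, $(T,d)\mapsto(d,h,\omega)$ is a submersion. Counting
the dimensions of semialgebraic fibers \cite{BCR} and using the parametric
transversality theorem \cite{GP}, we obtain the following for almost every $T$.
\begin{enumerate}
\item The preimage $E_T\subset D$ of $E$ has codimension at least two, so
$D\setminus E_T$ is connected.
\item Zero is a regular value of $R$ on $D\setminus E_T$.
\item Only finitely many $d\in D$ satisfy $h_\perp=0$ and $\mu h_1=0$, since these
conditions have codimension $n-1=\dim D$.
\end{enumerate}

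It remains to show that $R$ takes both signs on $D\setminus E_T$. Fix $q$ and write
$d=\sqrt{(1+q)/2}\,e'+\sqrt{(1-q)/2}\,e$, with $e'$ on the unit sphere of $e^\perp$.
Then $h_\perp=\Pi\bigl(c_1T(e',e')+c_2T(e',e)+c_3T(e,e)\bigr)$, where the $c_i$ depend
only on $q$. This is the gradient on that sphere of
\[
\tfrac13c_1T[e',e',e']+\tfrac12c_2T[e',e',e]+c_3T[e',e,e],
\]
so it vanishes at a maximum point. By item 3 and \eqref{eq:Rq}, for all but finitely
many $q\in(-1,1)$ this point lies outside $E_T$ and has $R=-q$.
\end{proof}

\subsection{Convergence analysis and the distribution of convergence factors}
The expansions \eqref{eq:third} control any fixed number of steps. They do not control
the whole run, because an irrational rotation of $C_k$ comes arbitrarily close to
breakdown. The next proposition, proved in Appendix~\ref{app}, says that few runs are
affected. We write $X=(k,\vartheta,Q)$ for a configuration with frame
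$Q=[\hat r,v,u]$, $\Phi$ for the map \eqref{eq:step} in these variables, and $c(X)$ for
the factor in \eqref{eq:k}. For a nonlinear run, $X_j$ is the configuration formed by
$v_{j-1}$ and the part of $r_j$ orthogonal to it, with suitable signs, and $k_j$ is its
first coordinate.

\begin{proposition}\label{prop:persist}
Let $d(\tau)$, for $\tau$ in a compact interval $I$, be a smooth curve of unit vectors
along which $0<|q|<1$ and $(h',\bar v_2)$ is a regular configuration $\bar X(\tau)$.
Suppose that $k\neq0$ and $\frac{d}{d\tau}\Omega(k)\neq0$ along the curve, and that for
almost every $\tau$ all $\Phi^j(\bar X(\tau))$ are regular. Let $\delta>0$. Then, outside
a set of $\tau$ whose measure tends to zero with $\eps$, the run from $-\eps Ad(\tau)$
does not break down, converges to $0$, and satisfies for all $j\ge3$
\begin{equation}\label{eq:shadow}
|k_j-k(d(\tau))|\le\delta,\qquad \|X_{j+1}-\Phi(X_j)\|\le\delta,\qquad
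\Bigl|\frac{\|r_{j+1}\|}{\|r_j\|}-c(X_j)\Bigr|\le\delta .
\end{equation}
\end{proposition}

In the following theorem $d$ is uniformly distributed on the unit sphere. Thus
$x_0=-\eps Ad$ is uniformly distributed on the sphere of radius $|\eps|$.

\begin{theorem}\label{thm:slow}
Let $A$ be given by \eqref{eq:A}, and let Assumption 1 hold, as it does for almost every
$T$. Then nlTGCR(1) has the following properties.
\begin{enumerate}
\item With probability tending to one as $\eps\to0$, the run does not break down and
converges to $0$. Both $\liminf_j\|r_j\|^{1/j}$ and $\limsup_j\|r_j\|^{1/j}$ converge in
probability to $\rho(k(d))$, defined by \eqref{eq:rho} and \eqref{eq:kd}. Almost surely
$0<\rho(k(d))<1$.
\item There is $c_0>0$, depending only on $T$ and $e$, such that for every $N\ge1$
\begin{equation}\label{eq:tail}
\liminf_{\eps\to0}\ \Pr\Bigl\{x_j\to0\ \text{ and }\
\|r_{j+1}\|\ge\Bigl(1-\frac1N\Bigr)\|r_j\|\ \text{ for all }j\ge3\Bigr\}
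\ \ge\ \frac{c_0}{\sqrt N}.
\end{equation}
\item The limiting number of iterations per digit, $1/|\log_{10}\rho(k(d))|$, has
infinite mean. So does its square root.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantities $\bar b^2$, $\|h'\|^2$, $\xi^2$, $\eta^2$, $\zeta^2$ and $k^2$ are rational
functions of $d$. So are the values of $\eta^2\zeta^2$ along the orbit of $\Phi$, since
the linear recurrence can be written without normalizing $v$. At $d_*$ we have $k=0$. By
\eqref{eq:smallk}, the orbit of $\psi$ then consists of quarter turns, and it is regular.
Hence for almost every $d$ the whole orbit is regular. The zero of $k$ at $d_*$ is
simple, so $k^2$ is not constant. Since $\Omega$ is analytic and not constant, almost
every $d$ has $k\neq0$, $\nabla(\Omega\circ k)\ne0$, and $\Omega(k)/2\pi$ irrational.

Up to a null set, the sphere is therefore covered by countably many coordinate boxes in
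which almost every line in the first coordinate direction satisfies the hypotheses of
Proposition~\ref{prop:persist}. By Fubini's theorem and dominated convergence, for each
$\delta>0$ its conclusions hold with probability tending to one.

Fix $d$ with $\Omega(k)/2\pi$ irrational, and let $\delta'>0$. By equidistribution there
is $\ell$ such that the average of $\log c$ over any $\ell$ consecutive points of an orbit
on $C_k$ is within $\delta'$ of $\log\rho(k)$. If $\delta$ is small enough, depending on
$d$ and $\delta'$, then \eqref{eq:shadow} implies that every average of $\ell$ consecutive
values of $\log(\|r_{j+1}\|/\|r_j\|)$, $j\ge3$, is within $2\delta'$ of $\log\rho(k)$. This
proves part~1.

The zero of $k$ at $d_*$ is simple, so $\Pr\{|k(d)|\le t\}\ge c_0t$ for $0<t\le1$. If
$|k(d)|\le N^{-1/2}$ and $\delta$ is small, then \eqref{eq:shadow} gives
$\|r_{j+1}\|/\|r_j\|\ge1-k_j^2/2-\delta\ge1-1/N$. This proves part~2. Part~3 follows from
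the same estimate for $|k|$ and from $|\log\rho(k)|\le k^2/2$.
\end{proof}

The theorem shows that, even for one fixed $f$, no factor below one bounds the rate of
almost all nearby runs.

For almost every $T$, the Armijo search of \cite[Section 4.4]{He} with a parameter
$c_1<\frac12$ does not change this conclusion. In the linear recurrence, the decrease
$\|r_j\|^2-\|r_{j+1}\|^2$ and the slope $\ip{r_j}{J(x_j)(x_{j+1}-x_j)}$ both equal $y_j^2$.
The estimate \eqref{eq:rel} below shows that, on the runs of
Proposition~\ref{prop:persist}, both have a relative error $o(1)$ uniformly in $j\ge3$.
For $j\le2$ the same follows from Section~\ref{sec:first}, provided that
$\ip{h}{\bar v_2}\neq0$. By Proposition~\ref{prop:first} this holds for almost every
$(T,d)$. So with probability tending to one, every unit step is accepted.

\subsection{Stationary states}\label{sec:stat}
In this subsection $A$ and $m$ are arbitrary. For $j\ge m$, the \emph{state} consists of
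$x=x_j$ and the pairs with indices $j-m,\dots,j$, which we relabel $0,\dots,m$. By
\eqref{eq:alg},
\begin{equation}\label{eq:gamma}
r=\sum_{i=0}^m\gamma_ip_i,\qquad Jr=\sum_{i=0}^m\gamma_iv_i,\qquad
\gamma_i=\ip{Jr}{v_i},
\end{equation}
where $J=J(x)$. Put $y_i=\ip{r}{v_i}$, $y=(y_0,\dots,y_m)$ and $\tilde w_i=Jp_i-v_i$. We
call the state \emph{stationary} if $y=0$ and all $\gamma_i\ne0$. Note that then
$r\neq0$.

\begin{proposition}\label{prop:stat}
Near a stationary state, one step moves $x$ by $O(\|y\|)$ and does not break down. With
a suitable sign, the new pair differs by $O(\|y\|)$ from the discarded pair $(p_0,v_0)$.
Give it the label $0$. Then, up to $O(\|y\|^2)$, the new values of the $y_i$ satisfy
\begin{equation}\label{eq:ylin}
\begin{aligned}
y_l^+&=-\sum_{i\ge1}y_i\ip{v_l}{\tilde w_i}\qquad(1\le l\le m),\\
\gamma_0y_0^+&=\gamma_0y_0-\sum_{i\ge1}y_i\bigl(\gamma_i+2\ip{Jr}{\tilde w_i}
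-\ip{f''(x)[r,r]}{p_i}\bigr)-\sum_{l\ge1}\gamma_ly_l^+ .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
The step is $\sum_{i\ge1}y_ip_i$. If $x$ did not move, then \eqref{eq:alg} and
\eqref{eq:gamma} would return the pair $(p_0,v_0)$, with $b=\gamma_0$. The first claims
follow by smoothness. The new residual is
$r-\sum_{i\ge1}y_i(v_i+\tilde w_i)+O(\|y\|^2)$, which gives $y_l^+$.

By \eqref{eq:gamma}, $\ip{r}{Jr}=\sum_i\gamma_iy_i$ in every state. By symmetry of $J$,
the derivative of $\ip{r}{Jr}$ along $p_i$ is
$-2\gamma_i-2\ip{Jr}{\tilde w_i}+\ip{f''(x)[r,r]}{p_i}$. Comparing the values of
$\ip{r}{Jr}$ before and after the step gives the formula for $y_0^+$.
\end{proof}

After a \emph{cycle} of $m+1$ steps the labels are in their original order again. Let
$Z_l$ be a vector of coordinates for the state after $l$ cycles, and let $Y_l$ be a norm
of its $y$. Suppose that there are $\lambda,\delta\in(0,1)$ such that, as long as
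$\|Z_l-Z_*\|<\delta$,
\begin{equation}\label{eq:trap}
\|Z_{l+1}-Z_l\|\le CY_l,\qquad Y_{l+1}\le(1-\lambda+CY_l)Y_l .
\end{equation}
If $\|Z_0-Z_*\|+2CY_0/\lambda<\delta$, then induction gives
$Y_l\le(1-\lambda/2)^lY_0$. The states then converge, and they move by at most
$2CY_0/\lambda$ in total.

For a linear problem $\tilde w_i=0$ and $f''=0$, and \eqref{eq:ylin} has the multiplier
$\pm1$ over a cycle. An arbitrarily small nonlinearity can therefore make a stationary
state attracting.

\subsection{Convergence to points that are not solutions}\label{sec:stall}

\begin{theorem}\label{thm:stall}
Let $A$ be given by \eqref{eq:A}, and let Assumption 1 hold. There is $c_2>0$ such that
every sufficiently small sphere $\|x_0\|=\epsilon$ meets an open subset of $\RR^n$ from
which nlTGCR(1) runs without breakdown and converges to a point $x_\infty$ with
$\|f(x_\infty)\|\ge c_2\epsilon^2$.
\end{theorem}

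\begin{proof}
Take $x_0=-\eps Ad$ with $d$ near $d_*$ and $|\eps|=\epsilon$. Rescale by $\eps^2$, so
that $f=Ax+O(\eps^2)$ together with its derivatives, and $r_3=h'+O(\eps)$. Use the
coordinates $Z=(x,v_0,v_1,\hat w_0,\hat w_1)$ for a state, where
$\hat w_i=(Ap_i-v_i)/\eps$. By \eqref{eq:third}, \eqref{eq:w} and $\eta\zeta\ne0$, the
states at $j=3$ and $j=4$ are smooth in $(d,\eps)$ near $(d_*,0)$. At $(d_*,0)$ they are
stationary. Indeed, by \eqref{eq:Ar} their two unit vectors are $\bar v_2$ and $u$, with
coefficients $\gamma_i$ in the ratio $\eta:\zeta$. Let $Z_*$ be this limiting state at
$j=4$.

The estimates of Proposition~\ref{prop:stat} are uniform in $\eps$ near $Z_*$. In every
state, \eqref{eq:gamma} gives $\gamma_0\hat w_0+\gamma_1\hat w_1=(A-J)r/\eps$, and the
right side has bounded derivatives in $x$. So the $\hat w_i$ also change by $O(\|y\|)$ in
one step. This proves the first inequality in \eqref{eq:trap}, with $C$ independent of
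$\eps$.

We have $\tilde w_i=\eps\hat w_i+O(\eps^2)$ and $f''=O(\eps^2)$. In the variables
$(\gamma_0y_0,\gamma_1y_1)$, the linear part \eqref{eq:ylin} of one cycle is
\[
M=\begin{pmatrix}-\ell_0&0\\-B_0&1\end{pmatrix}
\begin{pmatrix}1&-B_1\\0&-\ell_1\end{pmatrix},
\]
where
\[
\ell_i=\ip{v_i}{\tilde w_i},\qquad
B_i=1+\ell_i+2\frac{\gamma_{1-i}}{\gamma_i}\ip{v_{1-i}}{\tilde w_i}+O(\eps^2).
\]
Its determinant is $\ell_0\ell_1=O(\eps^2)$ and its trace is $B_0B_1-\ell_0-\ell_1$. Its
eigenvalues are therefore $O(\eps^2)$ and $1+\eps\Gamma+O(\eps^2)$, where
\[
\Gamma=2\frac{\gamma_1}{\gamma_0}\ip{v_1}{\hat w_0}
+2\frac{\gamma_0}{\gamma_1}\ip{v_0}{\hat w_1}.
\]
At $Z_*$ we have $\gamma_0\hat w_0+\gamma_1\hat w_1=0$, and \eqref{eq:third} gives
\[
\Gamma=-\frac{4\ip{Ah}{\bar v_1}}{s\,\bar b\,\eta\zeta^2}\,
\ip{\zeta^3u-\eta^3\bar v_2}{\omega}.
\]
If $\ip{Ah}{\bar v_1}$ were zero, $\bar v_2$ would be parallel to $Ah$. Then $h'$ and
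$\bar v_2$ would span $\Span\{h,e\}$, which would force $\zeta=0$. So $\Gamma\ne0$ by
Assumption~1. Choose the sign of $\eps$ so that $\eps\Gamma<0$.

The eigenvalues of $M$ are well separated, so $M$ has an eigenbasis that depends
smoothly on $(Z,\eps)$. Let $Y$ be the maximum norm of $(\gamma_0y_0,\gamma_1y_1)$ in
this basis. The basis changes by $O(Y)$ in one cycle. Hence the second inequality in
\eqref{eq:trap} holds in a fixed neighborhood of $Z_*$, with $\lambda$ a fixed positive
multiple of $|\eps|$.

It remains to make $Y$ small. At $\eps=0$, both $\ip{r_3}{v_3}$ and $\ip{r_4}{v_4}$ equal
$k(d)$ times a factor that does not vanish at $d_*$. The implicit function theorem gives
$d=d_*+O(\eps)$ with $\ip{r_4}{v_4}=0$. For this $d$ we have $\ip{r_3}{v_3}=O(\eps)$, and
\eqref{eq:r} gives $\ip{r_4}{v_3}=O(\eps^2)$. So the state at $j=4$ has $Y=O(\eps^2)$ and
$\|Z-Z_*\|=O(\eps)$. For fixed $\eps$, the same bounds with doubled constants hold for all
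starting points in a neighborhood of $x_0$. By \eqref{eq:trap} these runs converge, and
their states move by $O(\eps)$ in total. The limiting residual is $h'(d_*)+O(\eps)$ in the
rescaled problem, and $\eps^2$ times this in the original one.
\end{proof}

Thus, in part 1 of Theorem~\ref{thm:slow}, convergence with probability tending to one
cannot be improved to convergence from almost every nearby starting point.

\subsection{Extension to all window sizes and all indefinite Jacobians}
A larger window does not remove the obstruction, and the special form \eqref{eq:A} is
not needed for it.

\begin{theorem}\label{thm:allm}
Let $m\ge1$, let $A$ be any nonsingular symmetric indefinite matrix of order
$n\ge m+2$, and let $\delta>0$. There is a $C^\infty$ gradient map $f$ on $\RR^n$ with
the following properties.
\begin{enumerate}
\item Its only root is $0$, its Taylor series at $0$ is $Ax$, and $\|J(x)-A\|\le\delta$
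for all $x$.
\item Every neighborhood of $0$ contains a nonempty open set from which nlTGCR($m$) runs
without breakdown and converges to a point that is not a root.
\end{enumerate}
\end{theorem}

\begin{proof}
We prescribe a run that reaches a stationary state, and then fit $f$ to it.

Take orthonormal eigenvectors $e_+,e_-,e_0,\dots,e_{m-1}$ of $A$, where $e_+$ and $e_-$
have eigenvalues of opposite signs. Let $\lambda_0$ be the eigenvalue of $e_0$. Choose an
orthonormal basis $t,t'$ of $\Span\{e_+,e_-\}$ with $\lambda_0\ip{t}{At}<0$ and
$\ip{t}{At'}\ne0$. Choose nonzero numbers $\alpha,\alpha'$ with
\[
\alpha^2\lambda_0+\ip{t}{At}=0,\qquad \ip{t}{A(t+\alpha't')}=0 .
\]
Then $A(t+\alpha't')$ is a nonzero multiple of $t'$. Put $r_*=\alpha e_0+t$ and
$v_0=e_0$. Let $v_1,\dots,v_m$ be an orthonormal basis of
$\Span\{t',e_1,\dots,e_{m-1}\}$ with $\ip{v_i}{t'}\neq0$ for every $i$.

For a small $a_0>0$ define $\delta_j=\exp(-1/a_j)$ and $a_{j+1}=\delta_ja_j$, and
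prescribe
\[
r_j=a_j(e_0+\delta_jA^{-1}v_j)\quad(0\le j<m),\qquad
r_m=a_m(r_*+\alpha't'),\qquad r_{m+1}=a_mr_* .
\]
If the algorithm meets these residuals and the Jacobian $A$, then \eqref{eq:alg} produces
the pairs $(A^{-1}v_j,v_j)$ for $0\le j\le m$. Next,
\[
Ar_*=\ip{t}{At'}\,t'+\bigl(\alpha\lambda_0e_0+\ip{t}{At}\,t\bigr).
\]
The first term has a nonzero component along each of $v_1,\dots,v_m$. The second is
nonzero and orthogonal to them and to $r_*$, and it gives $v_{m+1}$. Since also
$r_*\perp v_1,\dots,v_m$, the state at $j=m+1$ is stationary, with all $\tilde w_i=0$.

Let $\Pi_j$ be the orthogonal projector onto the span of the $v_i$ with
$\max\{0,j-m+1\}\le i\le j$. Define the iterates backward by
$x_{m+1}=-A^{-1}r_{m+1}$ and $x_j=x_{j+1}-A^{-1}\Pi_jr_j$. The required values
$g_j=-r_j-Ax_j$ of the nonlinear part satisfy
\[
g_j=g_{j+1}+r_{j+1}-(I-\Pi_j)r_j,\qquad g_m=g_{m+1}=0 .
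\]
For $j<m$ we have $\Pi_je_0=e_0$, so $\|g_j\|=O(\delta_ja_j)$. Thus $\|x_j\|$ is of exact
order $a_j$ for $j\le m$, and $\|x_{m+1}\|$ and $\|x_{m+1}-x_m\|$ are of exact order $a_m$.

The vectors $p_i$ of the stationary state are linearly independent. So there is a cubic
form $U$, with coefficients $O(\delta_m/a_m)$, such that
$U'''[r_{m+1},r_{m+1},p_i]=\delta_m\gamma_i$ for all $i$. Let $\chi$ be a fixed smooth
function on $\RR^n$, equal to $1$ near $0$ and with sufficiently small support. Put
\[
\Psi(x)=\sum_{j<m}\chi\Bigl(\frac{x-x_j}{a_j}\Bigr)\ip{g_j}{x-x_j}
+\chi\Bigl(\frac{x-x_{m+1}}{a_m}\Bigr)U(x-x_{m+1}).
\]
The supports of the terms are disjoint and avoid $0$ and $x_m$. The map
$Ax+\nabla\Psi(x)$ has the prescribed residual and the Jacobian $A$ at every $x_j$, so it
produces the prescribed run.

At the stationary state, \eqref{eq:ylin} reads
\[
y_l^+=0\quad(l\ge1),\qquad
\gamma_0y_0^+=\gamma_0y_0-(1-\delta_m)\sum_{i\ge1}\gamma_iy_i .
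\]
After one step only the newest coordinate is nonzero. Each further step multiplies the
newest product $\gamma_iy_i$ by $-(1-\delta_m)$. The linear part of a cycle thus has
spectral radius $(1-\delta_m)^{m+1}<1$, and \eqref{eq:trap} holds in a suitable norm. The
state at $j=m+1$ depends continuously on the starting point. So all runs from a
neighborhood of $x_0$ converge to points near $x_{m+1}$, and we may shrink the
neighborhood so that they stay in a closed annulus that avoids $0$ and contains the
support of $\Psi$.

Repeat the construction for a sequence of values $a_0\to0$ with disjoint annuli, and let
$f$ be $Ax$ plus the sum of all the gradients $\nabla\Psi$. For each $l$, the $l$th
derivatives of a term at scale $a_j$ are $O(a_j^{2-l}\exp(-1/a_j))$. So the sum is
$C^\infty$ and vanishes to infinite order at $0$. If the first $a_0$ is small, then
$\|J-A\|\le\min\{\delta,\frac12\|A^{-1}\|^{-1}\}$ everywhere, and $0$ is the only root.
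\end{proof}

\section{Concluding remarks}

Symmetry makes a window of size one sufficient for linear problems, but this property is
fragile when the Jacobian is indefinite. At the saddle point \eqref{eq:A}, for almost
every quadratic term, nlTGCR(1) typically squares the error in its first two steps. It
then converges only linearly, with a factor that can be arbitrarily close to one, and
from small open sets it does not reach the solution at all. For the algorithm with unit
steps, the uniform decrease assumed in \cite{He} thus cannot be deduced from smoothness,
symmetry, good conditioning and a generic starting point near the root.

The distribution of convergence factors was obtained only for $m=1$ and the matrix
\eqref{eq:A}, and we did not prove a matching upper bound in \eqref{eq:tail}. For other
matrices and windows we proved stagnation for a constructed map, not for a generic one.
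The stagnation theorems do not cover line searches. None of the results covers restarts
or the adaptive version of \cite{He}, and none concerns a root with a definite Jacobian.
The analysis does single out a moment at which a restart is advisable. The harmful value
of $k$ is created just after a step that nearly annihilates the residual, because the
stored direction is carried past that step.

\begin{thebibliography}{99}
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry},
Springer, 1998.
\bibitem{CW} H.~P. Crowder and P.~Wolfe, \emph{Linear convergence of the conjugate
gradient method}, IBM J. Res. Develop., 16 (1972), pp.~431--433.
\bibitem{DG} S.~Das Gupta, R.~M. Freund, X.~A. Sun, and A.~Taylor, \emph{Nonlinear
conjugate gradient methods: worst-case convergence rates via computer-assisted
analyses}, arXiv:2301.01530, 2023.
\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, and M.~H. Schultz, \emph{Variational
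iterative methods for nonsymmetric systems of linear equations}, SIAM J. Numer. Anal.,
20 (1983), pp.~345--357.
\bibitem{Em} M.~Embree, \emph{The tortoise and the hare restart GMRES}, SIAM Rev., 45
(2003), pp.~259--266.
\bibitem{GP} V.~Guillemin and A.~Pollack, \emph{Differential Topology}, Prentice-Hall,
1974.
\bibitem{He} H.~He, Z.~Tang, S.~Zhao, Y.~Saad, and Y.~Xi, \emph{NLTGCR: a class of
nonlinear acceleration procedures based on conjugate residuals}, arXiv:2306.00325, 2023.
\bibitem{KDG} I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov, \emph{Forgetting matters: when
subspace optimization accelerates without the strong convexity parameter},
arXiv:2611.00727, 2026.
\bibitem{Lu} D.~G. Luenberger, \emph{The conjugate residual method for constrained
minimization problems}, SIAM J. Numer. Anal., 7 (1970), pp.~390--398.
\bibitem{PS} C.~C. Paige and M.~A. Saunders, \emph{Solution of sparse indefinite systems
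of linear equations}, SIAM J. Numer. Anal., 12 (1975), pp.~617--629.
\bibitem{Po} M.~J.~D. Powell, \emph{Some convergence properties of the conjugate
gradient method}, Math. Programming, 11 (1976), pp.~42--49.
\bibitem{QLD} T.~Quartz, J.~Liu, and H.~De Sterck, \emph{On the global convergence of
Anderson acceleration}, arXiv:2612.02735, 2026.
\bibitem{Sa} Y.~Saad, \emph{Acceleration methods for fixed point iterations},
arXiv:2507.11746, 2025.
\bibitem{Ta} Z.~Tang, T.~Xu, H.~He, Y.~Saad, and Y.~Xi, \emph{Anderson acceleration with
truncated Gram--Schmidt}, arXiv:2403.14961, 2024.
\bibitem{Ve} A.~P. Veselov, \emph{Integrable maps}, Russian Math. Surveys, 46 (1991),
no.~5, pp.~1--51.
\bibitem{WWM} T.~Werner, N.~Wan, and A.~Mi\k{e}dlar, \emph{nlKrylov: a unified framework
for nonlinear GCR-type Krylov subspace methods}, arXiv:2511.14713, 2025.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:persist}}\label{app}

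The proof is a parameter exclusion argument of the kind used for small divisors. The
nonlinear errors decay geometrically, while most runs approach breakdown at most
polynomially fast. Throughout, $k$ stays in a compact neighborhood of its range on $I$
that does not contain $0$.

\subsection{One step in coordinates}
Before a step, let $(p,v)$ be the stored pair. Write $r=a(\hat r+\nu v)$, where
$\hat r\perp v$ is a unit vector with $\ip{e}{\hat r}>0$. Let $X=(k,\vartheta,Q)$ be the
configuration of $(\hat r,v)$, and put
\[
a=\pm\alpha^2,\qquad Ap-v=\zeta z,\qquad \sigma=(\alpha,z,\nu).
\]
The sign of $a$ will be constant along the run. Since $f$ is invertible near $0$, the
variables $(X,\sigma)$ determine $x$, $p$ and $v$. By Section~\ref{sec:lin},
\[
\Phi(X)=\bigl(k,\ \vartheta+\Omega(k),\ Q\,S(k,\vartheta)\bigr),
\]
where $S$ is an orthogonal $3\times3$ matrix that is analytic in $(k,\vartheta)$. Put
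$\Delta(X)=|\sin2\psi\,\sin2\Phi_k(\psi)|$.

Divide $x$, $r$ and $g$ by $a$ in \eqref{eq:alg}, \eqref{eq:w} and \eqref{eq:r}. The
resulting expressions are smooth also at $a=0$, where $J=A$ and $g/a=0$. They give
$(X',\sigma')$ and $a'/a$ through finitely many smooth operations, divisions and square
roots. At $\sigma=0$ they reduce to \eqref{eq:step}. The only divisors and radicands that
are not bounded away from zero there are powers of $b/a=-2\xi\zeta/c$, of $\eta'$ and of
$\zeta'=-\eta$, and each of these three numbers is at least a constant times $\Delta(X)$
in modulus. Choose the signs of square roots by continuity from $\sigma=0$. Then there are
$C$ and $K$ such that the step is defined for $\|\sigma\|<\Delta^K/C$, and its derivatives
up to order three are at most $C\Delta^{-K}$.

We next linearize in $\sigma$. Terms of order $a$ are quadratic in $\sigma$. By
\eqref{eq:w}, $w'=-(c\eta/\zeta)w$ to first order, so $z'=w'/\zeta'=cz$. By \eqref{eq:r},
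$\nu'=t\ip{v'}{w'}$ to first order. Thus
\begin{equation}\label{eq:FG}
X'=\Phi(X)+F(X,\sigma),\qquad \sigma'=L(X)\sigma+H(X,\sigma),
\end{equation}
where
\[
L(X)(\alpha,z,\nu)=\bigl(\sqrt c\,\alpha,\ cz,\ -ct\eta\ip{v'}{z}\bigr)
\]
is smooth for all $X$, regular or not. Taylor's theorem gives
\begin{equation}\label{eq:bounds}
\begin{aligned}
\|F\|+\|\partial_XF\|&\le C\|\sigma\|\Delta^{-K}, &
\|\partial_\sigma F\|&\le C\Delta^{-K},\\
\|H\|+\|\partial_XH\|&\le C\|\sigma\|^2\Delta^{-K}, &
\|\partial_\sigma H\|&\le C\|\sigma\|\Delta^{-K}.
\end{aligned}
\end{equation}

In \eqref{eq:step}, $\eta^2+\eta'^2=1-\xi'^2$ is bounded away from zero, and so is $|k|$.
Hence $c(X)c(\Phi X)$ is bounded away from one. So there is $\lambda_0<1$ such that
\begin{equation}\label{eq:prod}
\|L(X_{j-1})\cdots L(X_i)\|\le C\lambda_0^{\,j-i}
\end{equation}
along every sequence for which all $\|X_{l+1}-\Phi(X_l)\|$ are sufficiently small.

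\subsection{A modified iteration}
Renumber the steps so that $j=0$ stands for step $3$, and let a dot denote $d/d\tau$. By
\eqref{eq:third}, $X_0=\bar X+O(\eps)$ and $\sigma_0=O(\eps)$ in $C^1(I)$.

Fix $\theta\in(0,1)$ and put $\theta_j=\theta/(j+1)^4$. At step $j$, multiply $F$ and $H$
in \eqref{eq:FG} by $\chi(\Delta(X)^2/\theta_j^2)$, where $\chi$ is smooth, equal to $0$
on $[0,\frac14]$ and equal to $1$ on $[1,\infty)$. The modified iteration need not
preserve the constraints $Q^TQ=I$ and $Q(\xi,\eta,\zeta)^T=e$, so we evaluate $F$, $H$ and
$L$ at the nearest frame that satisfies them. This is a smooth operation when the
constraints nearly hold. They will nearly hold, because $\Phi$ preserves the norms of
their defects and the terms $F$ will have a small sum.

Fix $\lambda\in(\lambda_0,1)$. We claim that there are $C_1,C_2,C_3$ such that, for small
$\eps$, the modified iteration is defined for all $j$ and all $\tau\in I$, and
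\begin{equation}\label{eq:ind}
\|\sigma_j\|\le C_1|\eps|\lambda^j,\qquad
\|\dot X_j\|\le C_2(j+1)^2,\qquad
\|\dot\sigma_j\|\le C_3|\eps|(j+1)^2\lambda^j .
\end{equation}
Suppose that this holds up to the index $j$. Below, the constants in $O(\cdot)$ may depend
on $\theta$ and $C_1,C_2,C_3$, but not on $i$, $j$ or $\eps$. The constants $C$ depend on
none of these. On the support of the cutoff we have $\Delta\ge\theta_i/2$, so the steps
$i\le j$ are defined for small $\eps$. By \eqref{eq:bounds}, the modified terms satisfy
\[
\|F_i\|+\|\dot F_i\|=O\bigl(|\eps|(i+1)^{K'}\lambda^i\bigr),\qquad
\|H_i\|+\|\dot H_i\|=O\bigl(\eps^2(i+1)^{K'}\lambda^{2i}\bigr)
\]
for a fixed $K'$. The first bound is summable, with sum $O(\eps)$. Hence
\begin{equation}\label{eq:twist}
\begin{gathered}
k_{j+1}=k_0+O(\eps),\qquad \dot k_{j+1}=\dot k_0+O(\eps),\\
\dot\vartheta_{j+1}=\dot\vartheta_0+(j+1)\bigl(\Omega'(k_0)\dot k_0+O(\eps)\bigr),
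\end{gathered}
\end{equation}
and the same holds at all earlier indices. Since $S$ is orthogonal,
$\|\dot Q_{i+1}\|\le\|\dot Q_i\|+C(i+1)+\|\dot F_i\|$. So
$\|\dot X_{j+1}\|\le(C+O(\eps))(j+2)^2$. Variation of constants and \eqref{eq:prod} give
\[
\|\sigma_{j+1}\|\le C\lambda_0^{j+1}\|\sigma_0\|+C\sum_{i\le j}\lambda_0^{j-i}\|H_i\|
\le(C+O(\eps))\,|\eps|\lambda^{j+1}.
\]
The recurrence for $\dot\sigma_i$ has the same linear part, and its forcing term is at
most $C\|\dot X_i\|\|\sigma_i\|+\|\dot H_i\|$. So
\[
\|\dot\sigma_{j+1}\|\le\bigl(C+CC_1C_2+O(\eps)\bigr)|\eps|(j+2)^2\lambda^{j+1}.
\]
Choose $C_1$ and $C_2$ large, then $C_3$ large, and finally $\eps$ small. This closes the
induction.

\subsection{Exclusion of parameters}
Each of the two sine factors in $\Delta$ has four simple zeros in $\vartheta$, which depend
analytically on $k$. If $\Delta(X_j)<\theta_j$, then $\vartheta_j$ is within
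$C\sqrt{\theta_j}$ of one of these zeros $\vartheta^*(k_j)$, modulo $2\pi$.

By \eqref{eq:twist} and the hypothesis $\frac{d}{d\tau}\Omega(k)\neq0$, there is $j_0$,
independent of $\theta$, with the following property for small $\eps$. For $j\ge j_0$, the
function $\tau\mapsto\vartheta_j-\vartheta^*(k_j)$ is monotone, and the modulus of its
derivative lies between $j/C$ and $Cj$. So the set of $\tau$ with $\Delta(X_j)<\theta_j$
has measure at most $C\sqrt{\theta_j}$. These measures sum to at most $C\sqrt\theta$.

For $j<j_0$, $X_j$ converges uniformly to $\Phi^j(\bar X)$ as $\eps\to0$. The upper limit
of the measure of $\{\Delta(X_j)<\theta_j\}$ is therefore at most the measure of
$\{\Delta(\Phi^j(\bar X))\le\theta\}$. By hypothesis this tends to zero with $\theta$.

For all remaining $\tau$ every cutoff factor equals one, so the modified iteration is the
true run. By \eqref{eq:ind} it converges to $0$, and
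\begin{equation}\label{eq:rel}
\sup_j\ \|\sigma_j\|\,\Delta(X_j)^{-K''}=O(\eps)\qquad\text{for every fixed }K''.
\end{equation}
Each quantity computed in a step, divided by the appropriate power of $a$, differs from
its value at $\sigma=0$ by $O(\|\sigma\|\Delta^{-K})$. By \eqref{eq:rel} this is
$O(\eps\Delta^2)$, uniformly in $j$. Together with \eqref{eq:twist}, this gives
\eqref{eq:shadow} for small $\eps$. Letting first $\eps$ and then $\theta$ tend to zero
completes the proof. \qed

\end{document}
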